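# Separating shared from individual hubs in replicated dynamic networks: minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic networks recorded on several subjects are often described by shared degree and community parameters, plus a scalar random effect for each subject. In practice the hubs also differ between subjects. We study a logistic degree-corrected block model with known communities of comparable sizes and at least a large multiple of $\log M$ nodes. Each of $M$ subjects has its own bounded $\beta$-Hölder degree and connectivity trajectories, drawn from an unknown law with $\alpha$-Hölder mean. When each node has polylogarithmically many expected edges over a subject's whole recording, we determine the minimax rates for the shared hub trajectories and community contrasts. The rates are sharp up to logarithmic factors, and up to constants if $\alpha=\beta$. Besides a parametric term and a grid term, they contain $\lceil\alpha/\beta\rceil$ competing terms, and an explicit polynomial-time estimator attains them. Polynomial rates for hubs are impossible with $o(\log M)$ edges per node. For sparse networks we also allow arbitrary bounded subject effects at every time point. These leave the rates unchanged if a snapshot has at least a large multiple of $(\log M)^2$ expected edges. With $o(\log M)$ edges per snapshot they add one further term, which we determine up to a factor $M^{o(1)}$ for $\beta\le1$.

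*Keywords:* Replicated time-varying networks; Degree heterogeneity; Random effects; Functional data; Minimax rate; Higher-order U-statistics.

## 1 Introduction

When several subjects watch the same film, or the contacts within a group are recorded on several days, the data are network sequences with common nodes and a common clock. A main aim is to find the *hubs* and to follow them over time. Part of a node's activity is shared by the population, and part belongs to the individual. Adding up the networks does not separate the two. In a sparse logistic network, a node whose degree parameter is $\pm1$ with equal probability has about $\cosh(1)$ times the expected degree of a node whose parameter is always zero. A node that is merely variable then looks like a shared hub.

Li, von Sachs and Pircalabelu (2026), extending Zhang, Sun and Li (2020), proposed a mixed-effects degree-corrected block model for such data. For $M$ subjects, $T$ time points and a fixed number of nodes, they obtain the rate $(MT)^{-2/5}$. Their individual structure is a scalar Gaussian effect, treated as independent over time, so all subjects have the same hubs. They present this as a compromise between flexibility and estimability in sparse networks. This raises a basic question: how well can the shared structure be learned when every subject has its own hub trajectories, of unknown distribution?

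To our knowledge, existing theory does not answer it. Results on degree parameters concern one network (Feng et al., 2026) or one network sequence (Du et al., 2023; Jiang, Yao and Yu, 2026). Agterberg, Lubberts and Arroyo (2025) allow layer-specific degrees, but treat them as a nuisance for clustering. In functional data analysis, Cai and Yuan (2011) found the minimax rates for the mean of random curves observed with additive noise; see also Patilea and Saidi (2026). Pooling is optimal there because the observations are linear in the curves. For nonlinear links, Hall, Müller and Yao (2008) work with a latent Gaussian process.

In this paper we answer the question for known communities, bounded effects, and $n\gtrsim\log M$ nodes. Let $\kappa$ be the order of a node's expected number of edges over one subject's recording. Let $\alpha$ and $\beta\le\alpha$ be the smoothness of the shared and of the individual trajectories.

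1. For $\kappa\ge(\log M)^{2+1/\beta}$ we find the minimax rates for hubs and for community contrasts, up to logarithms (Theorem 1). If $\alpha=\beta$, the nonlinear link costs nothing, even when a typical node of a subject has no edge in the smoothing window. If $\alpha>\beta$, new regimes appear, governed by coincidences of two, three or more edges at one node of one subject.
2. Polynomial rates for hubs require $\kappa\gtrsim\log M$ (Theorem 2).
3. We allow an additional subject effect with no smoothness, no independence over time and no independence from the hubs. In sparse networks its cost is governed by the number of edges per snapshot (Theorem 3).

Several tools are borrowed. Cancelling nuisance parameters by products of edges and non-edges is classical; see Graham (2017) and Jin and Wang (2025). Polynomial approximation and moment matching follow Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016), and Polyanskiy and Wu (2019) explain their duality. Our truncation is the hyperbolic cross of Smolyak (1963), of the kind used for higher-order U-statistics by Robins et al. (2008). One lower bound uses the two-coin algorithm of Gonçalves, Łatuszyński and Roberts (2017).

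Section 2 introduces the model. Section 3 states the rates and constructs the estimator, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

**Notations.** For $b>0$ and $k=\lceil b\rceil-1$, the Hölder norm on $[0,1]$ is
$$\|f\|_b=\max_{r\le k}\|f^{(r)}\|_\infty+\sup_{u\ne v}\frac{|f^{(k)}(u)-f^{(k)}(v)|}{|u-v|^{b-k}}.$$
Positive constants $c,C$ depend only on $\alpha,\beta,R,\gamma$ below and may change between occurrences. Asymptotic statements refer to $M\to\infty$ with these four quantities fixed. Convergence in distribution is written $\rightsquigarrow$.

## 2 Mixed-effects block models with individual hubs

We observe undirected networks $A_m(u^t)$ on $n$ nodes, for subjects $m=1,\dots,M$ and times $u^t=t/T$, $t=1,\dots,T$. Node $i$ belongs to community $c_i\in\{1,\dots,G\}$, and community $g$ has $n_g$ nodes. Subject $m$ has degree trajectories $\theta_{m,i}(\cdot)$, a symmetric matrix of connectivity trajectories $Z_m(\cdot)$, and scalar effects $\omega_{m,t}$. The triples $(\theta_m,Z_m,\omega_m)$ are i.i.d. over subjects with unknown law $\Pi$. Given them, the edges $A_{m,ij}(u^t)$, $i<j$, are independent Bernoulli variables with means $\tau_{m,ij}(u^t)$, where
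$$
\begin{aligned}
\operatorname{logit}\tau_{m,ij}(u^t)&=\log\rho+\Theta_{m,ij}(u^t)+\omega_{m,t},\\
\Theta_{m,ij}(u)&=\theta_{m,i}(u)+\theta_{m,j}(u)+Z_{m,c_ic_j}(u).
\end{aligned}\tag{1}
$$
Here $\rho\in(0,1]$ controls sparsity, and $\sum_{i:c_i=g}\theta_{m,i}(u)=0$ for each $g$. As usual in mixed models, the shared structure is the mean on the link scale:
$$\theta_i(u)=\mathbb E\,\theta_{m,i}(u),\qquad Z(u)=\mathbb E\,Z_m(u).$$
The model of Li, von Sachs and Pircalabelu (2026) has $\theta_m=\theta$, $Z_m=Z$ and Gaussian $\omega_{m,t}$.

**Assumption 1.** Fix $\alpha\ge\beta>0$ and $R,\gamma>0$.

(i) The memberships are known, $G\ge2$, and $n_g\ge\gamma n$ for all $g$. Moreover $M\ge3$ and $n\ge C_0\log M$, where $C_0=C_0(\alpha,\beta,R,\gamma)$ is sufficiently large.

(ii) Almost surely, $\|\theta_{m,i}\|_\beta\le R$ and $\|Z_{m,gg'}\|_\beta\le R$ for all $i,g,g'$.

(iii) $\|\theta_i\|_\alpha\le R$ and $\|Z_{gg'}\|_\alpha\le R$ for all $i,g,g'$.

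(iv) Almost surely, $|\omega_{m,t}|\le R$ for all $t$.

Dependence across nodes, across time, and between $\theta_m$, $Z_m$ and $\omega_m$ is unrestricted. Taking $\alpha\ge\beta$ loses nothing, since a mean is at least as smooth as the paths. Let $\mathcal P_1$ be the class of laws satisfying Assumption 1, and $\mathcal P_0$ the subclass with $\omega\equiv0$. Subject effects that are smooth in time are already covered by $\mathcal P_0$, as part of $Z_m$.

Our targets are the hub trajectories $\theta_i$ and the community contrasts $Z_{gg''}-Z_{g'g''}$, $g\ne g'$. The contrasts determine $Z(u)$ up to its overall level. For $x\in\{0,1\}$ put
$$\mathcal R^\theta_x=\inf_{\hat\theta}\ \sup_{\Pi\in\mathcal P_x}\ \max_i\ \sup_{u\in[0,1]}\big\{\mathbb E|\hat\theta_i(u)-\theta_i(u)|^2\big\}^{1/2}.$$
Define $\mathcal R^Z_x$ likewise, with the maximum over contrasts. Estimators may use $\rho,\alpha,\beta,R,\gamma$.

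## 3 Estimation

### 3.1 Minimax rates

Write $\kappa=Tn\rho$ and $s^*=\lceil\alpha/\beta\rceil$. For an integer $s\ge1$, define
$$\Psi_s(\varepsilon)=\kappa^s\max\Big\{\varepsilon^{1/\beta},\ \varepsilon^{\frac1\alpha+\frac{s-1}{s\beta}},\ T^{1-s}\varepsilon^{1/\alpha}\Big\}.$$
Let $\varepsilon_s(M')$ solve $M'\varepsilon^2\Psi_s(\varepsilon)=1$, that is,
$$\varepsilon_s(M')=\min\Big\{(M'\kappa^s)^{-\frac{\beta}{2\beta+1}},\ (M'\kappa^s)^{-1/(2+\frac1\alpha+\frac{s-1}{s\beta})},\ \big(M'T(n\rho)^s\big)^{-\frac{\alpha}{2\alpha+1}}\Big\}.$$
Finally, set
$$
\begin{aligned}
r(M')&=\max\Big\{M^{-1/2},\ T^{-\alpha},\ \max_{s\le s^*}\varepsilon_s(M')\Big\},\\
\bar r(M')&=\max\Big\{M^{-1/2},\ T^{-\alpha},\ \max_{s\le s^*}(\log M)^{(s-1)(1+\frac1{2\beta})}\varepsilon_s(M')\Big\}.
\end{aligned}
$$

**Theorem 1** (Minimax rates)**.** *Suppose that Assumption 1 holds and $\kappa\ge(\log M)^{2+1/\beta}$. Then*
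$$c\,r(M)\le\mathcal R^\theta_0\le C\,\bar r(M),\qquad c\,r(Mn)\le\mathcal R^Z_0\le C\,\bar r(Mn).$$
*The upper bounds are attained by the estimator of Section 3.2.*

We give three comments on this result. First, if $\alpha=\beta$ the bounds match up to constants, and
$$\mathcal R^\theta_0\asymp M^{-1/2}+T^{-\alpha}+(M\kappa)^{-\alpha/(2\alpha+1)}.$$
These are the three terms found by Cai and Yuan (2011) for curves observed without a link. The terms $\varepsilon_s$ matter only for sparse snapshots: if $n\rho\ge1$, then $r(M)=\max(M^{-1/2},T^{-\alpha})$.

Second, the terms with $s\ge2$ come from the link. Individual fluctuations of amplitude $\varepsilon^{1/s}$ can last as little as $\varepsilon^{1/(s\beta)}$. Their $s$th moment shifts the shared parameter by about $\varepsilon$. To detect that moment, one must see $s$ edges at the node, in one subject, within one fluctuation. Table 1 gives an example. There the pooling rate $(M\kappa)^{-2/5}$ is never the minimax rate.

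Table 1: Exponent $y$ in $\mathcal R_0^\theta=M^{-y+o(1)}$ for $\alpha=2$, $\beta=1/2$, $\kappa=M^x$ and $T\ge M$.

| Range of $x$ | $(0,1/20]$ | $[1/20,2/17]$ | $[2/17,3/8]$ | $[3/8,\infty)$ |
|---|---|---|---|---|
| Dominant term | $\varepsilon_4$ | $\varepsilon_3$ | $\varepsilon_2$ | $M^{-1/2}$ |
| $y$ | $(1+4x)/4$ | $6(1+3x)/23$ | $2(1+2x)/7$ | $1/2$ |

Third, community contrasts have the same rate with $Mn$ in place of $M$ inside $\varepsilon_s$. The lower bound for $s\ge2$ comes from individual hubs alone, so individual hubs also limit what can be learned about shared communities.

The next result shows that a logarithmic condition on $\kappa$ is needed.

**Theorem 2** (Few edges per node)**.** *Suppose that Assumption 1 holds, and let $\lambda=\log M/\log(e+\kappa^{-1}\log M)$. For every $\kappa>0$,*
$$c\,(T^{-\alpha}+e^{-C\lambda})\le\mathcal R_0^\theta\le C\,(T^{-\alpha}+e^{-c\lambda}).$$
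*In particular, $\mathcal R_0^\theta\ge M^{-o(1)}$ if $\kappa=o(\log M)$. If $\kappa/\log M\to\infty$, then $\mathcal R_0^\theta=r(M)M^{o(1)}$.*

We now add the unrestricted effects $\omega_{m,t}$. A snapshot has of order $n^2\rho$ expected edges.

**Theorem 3** (Arbitrary subject effects)**.** *Suppose that Assumption 1 holds. In (i) and (ii), assume also that $\kappa\ge(\log M)^{2+1/\beta}$ and $\rho\le M^{-1/2}/\log M$.*

*(i) If $n^2\rho\ge C_0(\log M)^2$, the bounds of Theorem 1 hold for $\mathcal R_1^\theta$ and $\mathcal R_1^Z$.*

*(ii) If $n^2\rho=o(\log M)$ and $\beta\le1$, then*
$$\mathcal R_1^\theta=\max\Big\{r(M),\ \big(T\min(1,n^2\rho)\big)^{-\beta}\Big\}M^{o(1)},$$
*and the same holds for $\mathcal R_1^Z$ with $r(Mn)$ in place of $r(M)$.*

*(iii) If $n\rho\ge C_0\log M$, then $\mathcal R_1^\theta\asymp\mathcal R_1^Z\asymp M^{-1/2}+T^{-\alpha}$.*

In (i), the rest of the network reveals the subject effect, although a given node may be isolated in almost every snapshot. In (ii), it does not. A subject's hubs can then be systematically different at the moments when that subject produces few edges, and polynomially many further subjects do not improve the exponent of the extra term.

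### 3.2 A multiresolution estimator

**Step 1: cancelling the nuisance.** Fix a subject $m$ and nodes $i\ne j$. Let $K$ be a set of $N$ other nodes such that $\delta=\Theta_{m,ik}-\Theta_{m,jk}$ does not depend on $k\in K$. For $k\in K$, define the *streams*
$$X_k^+(t)=\frac{A_{m,ik}(u^t)\{1-A_{m,jk}(u^t)\}}{\rho e^{4R}},\qquad X_k^-(t)=\frac{A_{m,jk}(u^t)\{1-A_{m,ik}(u^t)\}}{\rho e^{4R}}.\tag{2}$$
Given the subject's parameters, the ratio of their means is exactly $e^{\delta(u^t)}$.

**Step 2: a multi-affine logarithm.** For $J\le N$, put
$$F(x_1,\dots,x_N)=-\sum_{s=1}^J\frac1s\binom Ns^{-1}\sum_{|I|=s}\ \prod_{k\in I}(1-x_k).$$
This is the symmetric multi-affine version of the Taylor polynomial of the logarithm at 1. Plugging in independent variables creates no bias.

**Step 3: separating time scales.** Let $p=\lceil\alpha\rceil$, $T\ge2p$ and $h\le1/(2p)$. Take a block of $p\lceil Th\rceil$ consecutive grid points containing a grid point nearest to $u$. Split it into $\lceil Th\rceil$ arithmetic progressions of length $p$ and step $\lceil Th\rceil/T$. Evaluate the Lagrange interpolant of each progression at $u$, and average. This defines a linear smoother $f\mapsto\sum_tW_h(u,t)f(u^t)$.

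Let $S_l$ be this smoother with bandwidth $h_l=2^{-l}h_0$. Put $D_0=S_0$, $D_l=S_l-S_{l-1}$ and
$$X_k^\pm(t;z)=\sum_{l=0}^Lz^l\,(D_lX_k^\pm)(u^t).$$
For a polynomial $f(z)$, let $[f]_L$ be the sum of its coefficients of degree at most $L$. With a further bandwidth $H$, define
$$V_{m,ij}(u)=\sum_tW_H(u,t)\Big\{\big[F(X^+(t;z))\big]_L-\big[F(X^-(t;z))\big]_L\Big\}.\tag{3}$$
The truncation keeps a product of several time scales only if their levels add up to at most $L$.

**Step 4: averaging.** For the hub $\theta_i$, let $j$ run over the other nodes in the community of $i$. Take $K$ to be all remaining nodes, and set $\bar V_m=n_{c_i}^{-1}\sum_jV_{m,ij}$.

For the contrast $Z_{gg''}-Z_{g'g''}$, split community $g''$ into two fixed, nearly equal halves. For $i$ in $g$ and $j$ in $g'$, take $K$ to be the first half if it contains neither node, and the second half otherwise. Set $\bar V_m=(n_gn_{g'})^{-1}\sum_{i,j}V_{m,ij}$.

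In both cases the estimator is $M^{-1}\sum_m\bar V_m(u)$. For a target accuracy $\varepsilon$, with $\Lambda=\log(1/\varepsilon)$, the tuning is
$$H=\varepsilon^{1/\alpha},\qquad h_0=\Lambda^{-1/\beta},\qquad L=\min\{l:h_l\le\varepsilon^{1/\beta}\},\qquad J=\lceil C\Lambda\rceil.\tag{4}$$
If $\varepsilon$ exceeds a small constant $\varepsilon_0$, we use the estimator zero. The usual recursion for elementary symmetric polynomials, run modulo $z^{L+1}$, evaluates (3) in polynomial time.

In the parametric regime, the estimator is as good as observing the individual trajectories.

**Corollary 1** (Asymptotic normality)**.** *Under the conditions of Theorem 1, let $\Pi\in\mathcal P_0$. Suppose that all terms of $\bar r(M)$ other than $M^{-1/2}$ are $o(M^{-1/2})$. Let $\varepsilon$ be the largest of these terms and $1/M$. Then*
$$\sqrt M\Big\{\hat\theta_i(u)-\frac1M\sum_m\theta_{m,i}(u)\Big\}\to0\quad\text{in }L^2.$$
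*If $\operatorname{Var}\theta_{m,i}(u)$ is bounded away from zero and $\hat\sigma^2$ is the sample variance of the $\bar V_m(u)$, then $\sqrt M\{\hat\theta_i(u)-\theta_i(u)\}/\hat\sigma\rightsquigarrow\mathcal N(0,1)$.*

## 4 Discussion

Individual structure need not be scalar, or Gaussian, for shared hubs to be estimable in sparse networks. The relevant quantities are the number of edges per node over the recording, the number of edges per snapshot, and the roughness of the individual trajectories.

Some questions remain open. We assume bounded effects, so Gaussian effects are not literally included. We also require $n\gtrsim\log M$, known communities and known smoothness, and we do not estimate the overall level of $Z$. The terms with $s\ge2$ are sharp only up to logarithms, and Theorem 3 does not cover every density. The constants are not optimised, and we have not studied finite-sample performance.

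# Supplementary Material

## S1 Definitions and preliminary lemmas

### S1.1 Definitions

**Smoothers.** Put $\bar h=\max(h,1/T)$. By construction,
$$|W_h(u,t)|\le\frac{C}{T\bar h}\,\mathbb 1(|u-u^t|\le C\bar h),\tag{S1}$$
and the weights reproduce polynomials of degree less than $p$. Hence, for $b\in\{\alpha,\beta\}$,
$$\Big|\sum_tW_h(u,t)f(u^t)-f(u)\Big|\le C\|f\|_b\,\bar h^b.\tag{S2}$$
At grid points $\bar h$ may be replaced by $h$ in (S2), because the smoother is the identity there when $h\le1/T$.

**Condition (C).** Arrays $X_k^\pm(t)$, $k\le N$, $t\le T$, satisfy (C) if, for each sign, they are independent over $(k,t)$ and
$$|\mathbb EX_k^\pm(t)-q_k^\pm(u^t)|\le\vartheta,\qquad\operatorname{Var}X_k^\pm(t)\le CNT/\kappa.$$
Here $q_k^\pm:[0,1]\to[a,1]$ for a constant $a\in(0,1)$, with $\|q_k^\pm\|_\beta\le C$ and $q_k^+=e^\delta q_k^-$ for a function $\delta$ not depending on $k$.

A tuning is *admissible* if $J\le N$, $H\ge1/T$, and $H$, $h_0$ and $\vartheta(L+1)$ are below a sufficiently small constant. We write $\eta=h_L$, and $V(u)$ for the statistic (3).

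For power series, $f\preceq g$ means that each coefficient of $f$ is bounded in absolute value by the corresponding coefficient of $g$.

**Lower-bound submodels.** Let $g=c_1$. Let $\mathcal V=\{1\}$ for hubs, and let $\mathcal V$ be all of community $g$ for contrasts. Draw identically distributed random functions $x_i$, $i\in\mathcal V$, put $x_i=0$ outside $\mathcal V$, and set $\Theta_{ij}=x_i+x_j$. With $\bar x_{g'}$ denoting community averages, this is model (1) with
$$\theta_{m,i}=x_i-\bar x_{c_i},\qquad Z_{m,g'g''}=\bar x_{g'}+\bar x_{g''}.$$
Assumption 1(ii)–(iii) holds if $\|x_i\|_\beta\le R/2$ and $\|\mathbb Ex_i\|_\alpha\le R/2$. The target is $\theta_1=(1-1/n_g)\mathbb Ex_1$ in the first case, and $Z_{gg}-Z_{g'g}=\mathbb Ex_1$ in the second.

By Le Cam's two-point method, the risk is at least $c\Delta$ if two such laws have values of $\mathbb Ex_1(u)$ differing by $\Delta$ and data distributions within total variation $1/2$. By Pinsker's inequality, Kullback–Leibler divergence at most $1/2$ suffices.

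**Matched priors.** For $s\ge1$, the positive and negative parts of the signed measure $2^{-s}\sum_{k=0}^s(-1)^{s-k}\binom sk\delta_{k/s}$ each have mass $1/2$. Add an atom of mass $1/2$ at zero to each, and call the results $\nu_1$ and $\nu_0$. Their moments of order less than $s$ agree. For $0<v\le1/2$, the mean value theorem for finite differences gives
$$\Delta_s(v):=\int\log(1+v\xi)\,d(\nu_1-\nu_0)(\xi)=(-1)^{s-1}\Big(\frac v{2s}\Big)^s\frac{(s-1)!}{(1+\zeta)^s}$$
for some $\zeta\in[0,v]$. So $\Delta_s$ has constant sign, and
$$(v/17)^s\le|\Delta_s(v)|\le v^s.\tag{S3}$$

**Coin representation.** Suppose that $\omega=0$ and $e^{x_i}=1+y_i$ with $y_i\in[0,1]$. Independently for each subject, dyad and time, draw $\Gamma$ with $\mathbb P(\Gamma=r)=(1-\pi)\pi^r$ for $r\ge0$, where $\pi=4\rho/(1+4\rho)$. Each endpoint $i$ tosses $\Gamma$ coins with head probability $(1+y_i(u^t))/2$. Declare an edge if, for some $r$, both $r$th coins show heads.

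With $P=e^{x_i+x_j}/4$, the probability of no edge is $(1-\pi)/(1-\pi+\pi P)$. The odds of an edge are therefore $4\rho P=\rho e^{x_i+x_j}$, as in (1). The networks are thus a function of the $\Gamma$'s and the coins, and each coin depends on only one node.

### S1.2 Preliminary lemmas

**Lemma S1.** *(a) If $x$ and $wx$ belong to $[a,1]^N$, then $|F(wx)-F(x)-\log w|\le Ce^{-cJ}$.*

*(b) If power series $x_k(z)$ satisfy $1-x_k\preceq\mu$ with $\mu(0)<1$, then $F(x)\preceq-\log(1-\mu)$. For $|I|=s\ge1$, the mixed derivative satisfies $\partial_IF(x)\preceq\binom Ns^{-1}(1-\mu)^{-s}$.*

**Lemma S2.** *Under (C), with an admissible tuning,*
$$\Big|\mathbb EV(u)-\sum_tW_H(u,t)\delta(u^t)\Big|\le\mathcal B:=C\big\{\eta^\beta e^{Ch_0^\beta L}+e^{-cJ}+\vartheta(L+1)\big\}.$$

**Lemma S3.** *Under (C), with an admissible tuning,*
$$\operatorname{Var}V(u)\le\Sigma:=C\sum_{s=1}^J\frac1{(s-1)!}\Big\{\frac{C(L+J)^2}{h_0}\Big\}^{s-1}\frac{\Phi_s}{\kappa^s},$$
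*where $\Phi_s=\min\{\eta^{-1},\ H^{-1}\eta^{-(s-1)/s},\ H^{-1}T^{s-1}\}$.*

**Lemma S4.** *Consider the coins tossed by one node on at most $N_0$ dyad–time pairs. Suppose that there $y(u^t)=\xi v_t$, with $0\le v_t\le v\le1/2$. Compare $\xi\sim(1-w)\nu_0+w\nu_1$, $w\in[0,1]$, with $\xi\sim\nu_0$. If $8\rho N_0v^2\le s\le N_0$, the Kullback–Leibler divergence of the first law of the coins from the second, averaged over the $\Gamma$'s, is at most $2(8e\rho N_0v^2/s)^s$.*

*Proof of Lemma S1.* (a) By symmetry we may assume $a\le w\le1$. Let $P(y)=-\sum_{s\le J}(1-y)^s/s$ and $Q(y)=P(wy)-P(y)-\log w$.

On the complex disc $|1-y|\le1-a/2$, both $|1-y|$ and $|1-wy|$ are at most $1-a^2/2$. Since $P$ truncates the series of the logarithm, $|Q|\le Ce^{-cJ}$ there. Write $Q(y)=\sum_{s\le J}Q_s(1-y)^s$. Cauchy's estimate gives $|Q_s|\le Ce^{-cJ}(1-a/2)^{-s}$.

A symmetric multi-affine function is determined by its values on the diagonal. Hence
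$$F(wx)-F(x)-\log w=\sum_sQ_s\binom Ns^{-1}\sum_{|I|=s}\prod_{k\in I}(1-x_k).$$
The $s$th term is at most $|Q_s|(1-a)^s$ in absolute value. Summing the geometric series proves (a).

(b) The first claim is immediate. For the second,
$$\partial_IF\preceq\sum_{j=s}^J\frac1j\frac{\binom{N-s}{j-s}}{\binom Nj}\mu^{j-s}=\binom Ns^{-1}\frac1s\sum_{j=s}^J\binom{j-1}{s-1}\mu^{j-s}\preceq\binom Ns^{-1}(1-\mu)^{-s}.\qquad\square$$

*Proof of Lemma S2.* Fix a sign. The series $q_k(t;z)=\sum_{l\ge0}z^lD_lq_k(u^t)$ is a polynomial, with $q_k(t;1)=q_k(u^t)$. By (S2),
$$1-q_k(t;z)\preceq\mu(z):=\mu_0+Ch_0^\beta\sum_{l\ge1}2^{-\beta l}z^l,\qquad\mu_0=1-a+Ch_0^\beta.$$
Put $\tilde q_k(t;z)=\mathbb EX_k(t;z)$. Uniformly in $k$ and $t$, both $1-q_k$ and $1-\tilde q_k$ are dominated by
$$\tilde\mu(z)=\mu(z)+C\vartheta\sum_{l\le L}z^l,\qquad\text{where }\tilde\mu(1)\le1-a/2.\tag{S4}$$

Independence and multi-affinity give $\mathbb EF(X(t;z))=F(\tilde q(t;z))$. Changing one argument at a time and using Lemma S1(b) with $s=1$, we obtain
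$$|[F(\tilde q(t;z))]_L-[F(q(t;z))]_L|\le C\vartheta(L+1).$$

Next let $\zeta=Ch_0^\beta/(1-\mu_0)$, with the constant appearing in $\mu$. For $l\ge1$, the coefficient of $z^l$ in $-\log(1-\mu(z))$ is
$$2^{-\beta l}\,\frac{(1+\zeta)^l-1}{l}\le2^{-\beta l}\zeta(1+\zeta)^{l-1}.$$
For small $h_0$ we have $1+\zeta\le2^{\beta/2}$. Summing over $l>L$ and using Lemma S1(b) gives
$$|[F(q(t;z))]_L-F(q(u^t))|\le C\eta^\beta e^{\zeta L}.$$
Finally, $F(q^+(u^t))-F(q^-(u^t))=\delta(u^t)+O(e^{-cJ})$ by Lemma S1(a), and $\sum_t|W_H(u,t)|\le C$. $\square$

*Proof of Lemma S3.* It suffices to treat one sign. Put $e_k=X_k-\mathbb EX_k$. Since $F$ is multi-affine, the centred statistic equals $\sum_{1\le|I|\le J}U_I$, where
$$U_I=\sum_tW_H(u,t)\Big[\partial_IF(\tilde q(t;z))\prod_{k\in I}e_k(t;z)\Big]_L.$$
The $U_I$ are orthogonal, because the $e_k$ are independent and centred.

Fix $I=\{k_1,\dots,k_s\}$, and let $g_v(t)$ be the coefficient of $z^v$ in $\partial_IF(\tilde q(t;z))$. By Lemma S1(b) and (S4),
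$$\sum_v\sup_t|g_v(t)|\le\binom Ns^{-1}(2/a)^s.\tag{S5}$$
Summing over the level of the last factor gives
$$U_I=\sum_{v+l_1+\dots+l_{s-1}\le L}\ \sum_tW_H(u,t)\,g_v(t)\,(S_{l_s}e_{k_s})(u^t)\prod_{r<s}(D_{l_r}e_{k_r})(u^t),$$
where $l_s=L-v-l_1-\dots-l_{s-1}$.

By (S1) and (C), the covariance of the $r$th random factor at times $t$ and $t'$ is at most $CN/(\kappa\bar h_{l_r})$ in absolute value. It vanishes if $|u^t-u^{t'}|>C\bar h_{l_r}$. Let $h_*=\min_r\bar h_{l_r}$. Again by (S1),
$$\sum_{t,t'}|W_H(u,t)W_H(u,t')|\,\mathbb 1(|u^t-u^{t'}|\le Ch_*)\le C\min(1,h_*/H).$$
The inner sum over $t$ therefore has second moment at most
$$\sup_t|g_v(t)|^2\,\Big(\frac{CN}\kappa\Big)^s\,\frac{\min(1,h_*/H)}{\prod_r\bar h_{l_r}}.$$

Since $\sum_rl_r\le L$, we have $\prod_r\bar h_{l_r}\ge h_0^{s-1}\eta$. Also $h_*\le(\prod_r\bar h_{l_r})^{1/s}$, and each $\bar h_{l_r}\ge1/T$. These three facts bound the last fraction by $h_0^{1-s}\Phi_s$.

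There are $\binom{L+s-1}{s-1}$ choices of $(l_1,\dots,l_{s-1})$. Minkowski's inequality, (S5) and $\binom Ns\ge(N/s)^s$ now yield
$$\sum_{|I|=s}\mathbb EU_I^2\le\Big(\frac{Cs}\kappa\Big)^s\binom{L+s-1}{s-1}^2h_0^{1-s}\Phi_s.$$
To conclude, use $s^s\le(2e)^s(s-1)!$ and $\binom{L+s-1}{s-1}\le(L+J)^{s-1}/(s-1)!$. $\square$

*Proof of Lemma S4.* Condition on the $\Gamma$'s, and let $\Gamma_+$ be the total number of coins. Code the coins as signs $\sigma_r$. Given $\xi$, their density relative to fair coins is $\prod_r(1+\xi v_r\sigma_r)$. Under $\nu_0$ the mixture density is at least $1/2$, because of the atom at zero. Expand in the orthonormal products of signs and use the matched moments. This gives
$$\mathrm{KL}\le\chi^2\le2\sum_{k\ge s}\binom{\Gamma_+}kv^{2k}.$$
Take $z=s/(8\rho N_0)$, so that $v^2\le z$ and $4\rho z\le1/2$. Since $\mathbb E(1+z)^\Gamma=(1-4\rho z)^{-1}$,
$$\mathbb E\sum_{k\ge s}\binom{\Gamma_+}kv^{2k}\le\Big(\frac{v^2}z\Big)^s(1-4\rho z)^{-N_0}\le\Big(\frac{v^2}z\Big)^se^{8\rho zN_0}=\Big(\frac{ev^2}z\Big)^s.\qquad\square$$

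## S2 Proof of Theorem 1 and Corollary 1

Throughout, $M'=M$ for hubs and $M'=Mn$ for contrasts.

### S2.1 Upper bound

*Step 1. The streams satisfy (C).* Condition on the subject's parameters. The means of (2) are the values at $u^t$ of
$$q_k^+(u)=\frac{e^{\Theta_{m,ik}(u)-4R}}{(1+\rho e^{\Theta_{m,ik}(u)})(1+\rho e^{\Theta_{m,jk}(u)})}$$
and of the analogous $q_k^-$. These functions lie in $[a,1]$ and have bounded $\beta$-Hölder norms, uniformly in $\rho\le1$. The variances are at most $1/\rho$, and $N\ge cn$. So (C) holds with $\vartheta=0$.

*Step 2. From pairs to targets.* By the centring constraint, averaging $\delta$ over the pairs as in Step 4 of Section 3.2 gives exactly $\theta_{m,i}$, or $Z_{m,gg''}-Z_{m,g'g''}$.

For hubs, the conditional variance of $\bar V_m$ is at most $\Sigma$. For contrasts, divide the pairs into two classes according to their set $K$. Within a class, $V_{m,ij}$ and $V_{m,i'j'}$ use disjoint edges when $i\ne i'$ and $j\ne j'$. The conditional variance of $\bar V_m$ is thus at most $C\Sigma/n$.

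The conditional mean of $\bar V_m$ is bounded by $C+\mathcal B$. Its expectation is within $\mathcal B+CH^\alpha$ of the target, by Lemma S2, (S2) and Assumption 1(iii). Subjects are independent, so the mean squared error is at most
$$C\{\mathcal B^2+H^{2\alpha}+M^{-1}+\Sigma/M'\}.\tag{S6}$$

*Step 3. Tuning.* Take $\varepsilon=\bar r(M')$. If $\varepsilon>\varepsilon_0$, the zero estimator suffices. Otherwise (4) is admissible, because $\varepsilon\ge T^{-\alpha}$ and $\Lambda\le\log M\le n/C_0$. We have $L+J\le C\Lambda$ and $\varepsilon^{1/\beta}/2<\eta\le\varepsilon^{1/\beta}$. Hence $\mathcal B\le C\varepsilon$ and $\Phi_s/\kappa^s\le2/\Psi_s(\varepsilon)$.

For $s\ge s^*$ and $T^{-\alpha}\le\varepsilon\le1$, we have $\Psi_s(\varepsilon)=\kappa^s\varepsilon^{1/\beta}$. Using $(s-1)!\ge(s-s^*)!$ for these terms, Lemma S3 gives
$$\Sigma\le C\exp\Big(\frac{C\Lambda^2}{h_0\kappa}\Big)\sum_{s\le s^*}\frac{(\Lambda^2/h_0)^{s-1}}{\Psi_s(\varepsilon)}.\tag{S7}$$
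Here $\Lambda^2/h_0\le(\log M)^{2+1/\beta}\le\kappa$. Since $\Psi_s$ is increasing, the definition of $\bar r$ implies
$$M'\varepsilon^2\Psi_s(\varepsilon)\ge(\log M)^{(s-1)(2+1/\beta)},\qquad s\le s^*.$$
Thus $\Sigma\le CM'\varepsilon^2$, and (S6) is at most $C\varepsilon^2$. $\square$

### S2.2 Lower bound

Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to 1 on $[-1,1]$. Let $c_0$ be a small constant.

*The term $M^{-1/2}$.* Let all $x_i$, $i\in\mathcal V$, equal $R/2$ times one Bernoulli variable per subject. Compare the success probabilities $1/2$ and $1/2+c_0M^{-1/2}$. Even if these variables are observed, the divergence is at most $Cc_0^2$.

*The term $T^{-\alpha}$.* Compare $x_i=0$ with $x_i(u)=c_0T^{-\alpha}\varphi(Tu)$. The two functions agree on the grid and differ by $c_0T^{-\alpha}$ at $u=1/(2T)$.

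*The term $\varepsilon=\varepsilon_s(M')$, $s\le s^*$.* We use only $\kappa\ge1$, which gives $\varepsilon\le1$. We may assume $\varepsilon\ge T^{-\alpha}$. Put
$$h=\max(\varepsilon^{1/(s\beta)},1/T),\qquad H=\max(\varepsilon^{1/\alpha},h),\qquad v=c_0\varepsilon^{1/s}.$$
Then $\Psi_s(\varepsilon)=\kappa^sHh^{s-1}$. For each subject, draw $U$ uniformly on $[0,1)$. For $i\in\mathcal V$, set
$$x_i(u)=\log\Big\{1+v\sum_{r\in\mathbb Z}\xi_{ir}\,\varphi(u/h-r-U)\Big\}.$$
Given $U$, the $\xi_{ir}$ are independent with laws $(1-w_r)\nu_0+w_r\nu_1$. Under the null, $w_r=0$. Under the alternative, $w_r=\psi\big(\{(r+U)h-1/2\}/H\big)$.

The bumps have disjoint supports, so $\|x_i\|_\beta\le Cvh^{-\beta}\le Cc_0$. The fractional part of $u/h-U$ is uniform. Hence $\mathbb Ex_i(u)$ is a constant in $[0,v]$ under the null. Under the alternative it equals that constant plus
$$\int_0^1\Delta_s(v\varphi(y))\,\psi\Big(\frac{u-yh-1/2}H\Big)\,dy.$$
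By (S3), this function has $\alpha$-Hölder norm at most $Cv^sH^{-\alpha}\le Cc_0$. Both laws therefore belong to $\mathcal P_0$. At $u=1/2$ the factor $\psi$ equals 1, so the integral has absolute value at least $(v/17)^s/2\ge c\varepsilon$.

To bound the divergence, reveal the $U$'s, the $\Gamma$'s and all coins. Given the $U$'s and $\Gamma$'s, the coins are independent across subjects, nodes and cells $[(r+U)h,(r+1+U)h)$. A cell contains at most $2Th$ grid points, so we may take $N_0=2nTh\ge s$. Also
$$(\kappa h\varepsilon^{2/s})^s\le\varepsilon^2\Psi_s(\varepsilon)=1/M'\le1.$$
Thus $8\rho N_0v^2\le16c_0^2\le s$, and Lemma S4 applies. At most $5H/h$ cells have $w_r\ne0$, and $M|\mathcal V|\le M'$. The total divergence is at most
$$10M'\frac Hh(16e\kappa hv^2)^s=10(16ec_0^2)^sM'\varepsilon^2\Psi_s(\varepsilon)=10(16ec_0^2)^s\le\frac12.\qquad\square$$

### S2.3 Proof of Corollary 1

Step 3 of Section S2.1 still gives $\mathcal B\le C\varepsilon$ and $\Sigma\le CM\varepsilon^2$, and now $M\varepsilon^2\to0$. The i.i.d. differences $\bar V_m(u)-\theta_{m,i}(u)$ have mean $O(\varepsilon)=o(M^{-1/2})$. By (S2), their second moment is $O(M\varepsilon^2+H^{2\beta})=o(1)$. This proves the first claim and the consistency of $\hat\sigma^2$. The central limit theorem for the bounded variables $\theta_{m,i}(u)$ gives the second claim. $\square$

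## S3 Proof of Theorem 2

*Upper bound.* Let $\varepsilon=\max(T^{-\alpha},e^{-c_1\lambda})$ for a small constant $c_1$, and assume $\varepsilon\le\varepsilon_0$. Keep $H$ and $J$ as in (4). Take $L=\lceil2\Lambda/(\beta\log2)\rceil$, and let $h_0$ be a constant so small that the factor $e^{Ch_0^\beta}$ in Lemma S2 is at most $2^{\beta/2}$. Then $\mathcal B\le C\varepsilon$ and $\Phi_s\le\eta^{-1}\le e^{C\Lambda}$.

For $y>0$ we have $\sum_{s\le J}y^s/s!\le(1+y/\Lambda)^Je^\Lambda$. Lemma S3 therefore gives
$$\Sigma\le\exp\{C\Lambda\log(e+\Lambda/\kappa)\}\le M^{Cc_1}.$$
Since $\varepsilon\ge M^{-c_1}$, the bound (S6) is at most $C\varepsilon^2$ when $c_1$ is small.

*Lower bound.* The term $T^{-\alpha}$ was obtained in Section S2.2. If $\kappa>\log M$, then $e^{-\lambda}\le M^{-1/2}$, which was also obtained there.

Otherwise, let $x_1=\log(1+v\xi)$ be constant in time, with $v=\min(1,R)/2$ and $\xi\sim\nu_0$ or $\nu_1$. Put $y=\kappa^{-1}\log M\ge1$ and $s=\lceil C_1\lambda\rceil$. For a large constant $C_1$,
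$$\frac s{2e\kappa}\ge\frac{C_1y}{2e\log(e+y)}\ge(e+y)^{1/2}.$$
Also $s\le n$ by Assumption 1(i). Lemma S4 with $N_0=nT$ bounds the total divergence by
$$2M(2e\kappa/s)^s\le2M^{1-C_1/2}\le1/2.$$
By (S3), the separation is at least $(v/17)^s\ge ce^{-C\lambda}$.

*The case $\kappa/\log M\to\infty$.* The lower bound $c\,r(M)$ required only $\kappa\ge1$. For the upper bound, use (4) with $\varepsilon=r(M)$, but let $h_0$ be a fixed small constant. If $\varepsilon>\min(\varepsilon_0,h_0^\beta)$, the zero estimator suffices. Otherwise $\mathcal B\le C\varepsilon M^{Ch_0^\beta}$, and (S7) gives $\Sigma\le M^{1+o(1)}\varepsilon^2$. Apply (S6) and let $h_0\to0$. $\square$

## S4 Proof of Theorem 3

The lower bounds of Section S2.2 remain valid because $\mathcal P_0\subset\mathcal P_1$.

### S4.1 Upper bounds in (i) and (ii)

We replace (2) by streams normalised with the edges inside $K$. Put
$$b=\Big\lceil\frac{C_0(\log M)^2}{n^2\rho}\Big\rceil,\qquad T'=\lfloor T/b\rfloor.$$
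In case (i), $b=1$. In case (ii), the zero estimator suffices if $b>T$, so assume $b\le T$. Group the times into bins $\{t:(t'-1)/T'<u^t\le t'/T'\}$, $t'\le T'$. Each bin has between $b$ and $2b$ elements.

Split $K$ into $J$ nearly equal parts $K_k$. Split the dyads inside $K$ into $J$ nearly equal parts $E_k$. Within bin $t'$, let $Y_k^+$ count the edges from $i$ to $K_k$, let $Y_k^-$ count those from $j$ to $K_k$, and let $Q_k$ count those in $E_k$. Define $N=J$ streams on the grid $t'/T'$ by
$$X_k^\pm(t')=e^{-6R}\,\frac{|E_k|}{|K_k|}\,\frac{Y_k^\pm}{1+Q_k}.$$
Condition on the subject's parameters. For each sign, all these counts are independent. Moreover $\mathbb EY_k^\pm\asymp bn\rho/J$ and $\bar Q:=\mathbb EQ_k\asymp bn^2\rho/J$. Since $J\le C\log M$, we have $\bar Q\ge\log M$ for large $C_0$.

*Means.* Write $Q=Q_k$ as a sum of independent Bernoulli variables with means $\tau_r\le C\rho$, and let $Q_{-r}$ omit the $r$th. Then
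$$\sum_r\tau_r\,\mathbb E\frac1{1+Q_{-r}}=\mathbb P(Q\ge1),\qquad(1-\tau_r)\,\mathbb E\frac1{1+Q_{-r}}\le\mathbb E\frac1{1+Q}\le\mathbb E\frac1{1+Q_{-r}}.$$
Hence $\bar Q\,\mathbb E(1+Q)^{-1}=1+O(\rho+1/M)$. Each edge probability is $\rho e^{\omega_{m,t}+\Theta}\{1+O(\rho)\}$. Within a bin, $\Theta$ varies by $O(T'^{-\beta})$ in case (ii), and does not vary in case (i). The factor $\sum_te^{\omega_{m,t}}$ therefore cancels in the ratio.

It follows that $\mathbb EX_k^+(t')=q_k^+(t'/T')+O(\vartheta)$, where
$$q_k^+(u)=e^{-6R}\,\frac{|K_k|^{-1}\sum_{k'\in K_k}e^{\Theta_{m,ik'}(u)}}{|E_k|^{-1}\sum_{f\in E_k}e^{\Theta_{m,f}(u)}},\qquad\vartheta=C\{\rho+M^{-1}+\mathbb 1(b>1)T'^{-\beta}\}.$$
The same holds for $q_k^-$ with $j$ in place of $i$. These functions lie in $[e^{-12R},1]$, have bounded $\beta$-Hölder norms, and satisfy $q_k^+=e^\delta q_k^-$.

*Variances.* Split on the event $Q<\bar Q/2$, which has probability at most $e^{-\bar Q/8}$. This gives
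$$\mathbb E\Big(\frac1{1+Q}-\frac1{1+\bar Q}\Big)^2\le\frac C{\bar Q^3}.$$
Consequently
$$\operatorname{Var}X_k^\pm\le C\Big(\frac1{\mathbb EY_k^\pm}+\frac1{\bar Q}\Big)\le\frac{CJT'}\kappa,$$
and (C) holds on the new grid with the same $\kappa$.

*Risk.* The bound (S6) follows as before for hubs. For contrasts, treat each of the two classes of pairs separately, and condition also on its counts $Q_k$. Pairs with no common node are then independent, which contributes at most $C\Sigma/n$ to the variance.

The conditional mean of $V_{m,ij}$ given the $Q_k$ is the statistic (3) computed from the streams $\mathbb E(X_k^\pm\mid Q_k)$. These have variance at most $C/\bar Q$, so they satisfy (C) with $n\kappa$ in place of $\kappa$. By Lemma S3, they contribute at most $C\Sigma/n$ as well. So (S6) holds for contrasts too.

In case (i), take $\varepsilon=\bar r(M')$. In case (ii), take $\varepsilon=\max\{\bar r(M'),T'^{-\beta}\log M\}$. The condition on $\rho$ gives $\vartheta(L+1)\le C\varepsilon$. Also $\varepsilon\ge T'^{-\alpha}$, and replacing $T$ by $T'$ can only increase $\Psi_s$. Step 3 of Section S2.1 then bounds the risk by $C\varepsilon$. Finally,
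$$\frac1{T'}\le\frac{C(\log M)^2}{T\min(1,n^2\rho)},$$
which gives the upper bound in (ii). $\square$

### S4.2 The additional lower bound in (ii)

Put $h=1/\{T\min(1,n^2\rho)\}\in[1/T,1]$ and $E=\max(1,n^2\rho)=o(\log M)$. We may assume $h^\beta\ge M^{-1/2}$.

Let $d=\min(1,R)$, and let $k$ be an integer with $4E\le k\le\log M$. With $w_l=1+dl/k$, define
$$\nu=2^{-k}\sum_{l=0}^k\binom kl\delta_{w_l},\qquad\sigma=2^{-k}\sum_{l=0}^k(-1)^l\binom kl\frac{\delta_{w_l}}{w_l}.$$
Then $|\sigma|\le\nu$ and $\int w^s\,d\sigma=0$ for $1\le s\le k$. The mean value theorem for finite differences, applied to $1/w$, gives $\int d\sigma\ge\{d/(4e)\}^k/2$.

Use cells of length $h$ with a uniform offset $U$, as in Section S2.2. Independently in each cell $r$, draw a pair $(\xi,w)$ with $\xi\in\{0,1\}$. On that cell, set $\omega_{m,t}=\log w$, and set $x_i(u)=c_0h^\beta\xi\,\varphi(u/h-r-U)$ for all $i\in\mathcal V$.

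Under the null, the events $\xi=1$ and $\xi=0$ each carry the measure $\nu/2$ for $w$. Under the alternative, they carry $(\nu+\sigma)/2$ and $(\nu-\sigma)/2$. In both cases $\mathbb Ex_i(u)$ is constant in $u$, so both laws belong to $\mathcal P_1$. The two constants differ by at least $c^{k+1}h^\beta$.

Given $U$, a cell has at most $n^2Th=E/\rho$ dyad–time pairs. Its likelihood is
$$p_\xi(A;w)=\prod_f\frac{(wo_f)^{A_f}}{1+wo_f},$$
where the $o_f\le e^R\rho$ depend on $\xi$ but not on $w$. Let $w_*=k/E\ge4$. Since $\rho/E\le n^{-2}$, we have $w_*o_f\le1/2$.

The map $w\mapsto p_1(\cdot;w)-p_0(\cdot;w)$ is thus analytic on $|w|\le w_*$, and it vanishes at $w=0$. On that disc, its $\ell^1$ norm is at most
$$2\max_\xi\prod_f\frac{1+w_*o_f}{1-w_*o_f}\le2e^{Ck}.$$
Its Taylor terms of orders $1,\dots,k$ integrate to zero against $\sigma$. By Cauchy's estimate, the total variation between the two laws of the cell is at most
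$$\sum_{s>k}2e^{Ck}(2/w_*)^s\le(CE/k)^k.$$

There are at most $3M^{1+1/(2\beta)}$ cells over all subjects. Since $E=o(\log M)$, we can choose $k=o(\log M)$, with $k\ge4E$, such that $3M^{1+1/(2\beta)}(CE/k)^k\le1/2$. The risk is therefore at least $h^\beta M^{-o(1)}$. $\square$

### S4.3 Proof of (iii)

Use the streams (2) at each time separately, with $J=\lceil C\log M\rceil$. Whatever the value of $\omega_{m,t}$, their conditional means lie in $[a,1]$ and have ratio $e^{\delta(u^t)}$. By Lemma S1(a), $F(X^+(t))-F(X^-(t))$ estimates $\delta(u^t)$ with conditional bias $O(M^{-1/2})$.

The orthogonal expansion in the proof of Lemma S3, together with Lemma S1(b), gives
$$\operatorname{Var}F(X^\pm(t))\le\sum_{s=1}^J\binom Ns^{-1}(a^2\rho)^{-s}\le\sum_{s=1}^J\Big(\frac{CJ}{n\rho}\Big)^s\le1,$$
because $n\rho\ge C_0\log M$. Interpolate in time with the weights $W_{1/T}$, and average over pairs and subjects as in Section 3.2. By (S2), the risk is at most $C(M^{-1/2}+T^{-\alpha})$. If $T<2p$, the zero estimator already achieves this. The matching lower bounds are the first two in Section S2.2. $\square$
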